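\documentclass{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\est}{\widehat{\nabla\C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{abstract}
For the linear quadratic regulator, $\widetilde{\mathcal O}(1/\eps)$ rollouts are known to yield an $\eps$-optimal policy without two-point gradient estimates, because the action-value function is quadratic. We show that unobserved Gaussian actuator noise can replace this structure. Consider any finite-horizon plant with such noise, measurable dynamics and bounded cost, and a class of deterministic policies whose expected cost is smooth and satisfies a Polyak--{\L}ojasiewicz inequality with constant $\mu$. Let $k$ be the input dimension times the horizon. For smoothness constant $3\mu$, with $\mu\le 1/(40\sqrt k)$ and $\eps$ polynomially small in $\mu$, we prove that the minimax number of rollouts is
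\[
\Theta\Big(\tfrac{1}{\mu\eps}\min\big\{k^2\log\tfrac1\eps,\ \big(k\log\tfrac1\eps\big)^{3/2}\big\}\Big),
\]
even when all states are observed. We also characterize the rate for other sufficiently regular noise densities, and show that bounded noise can force $1/\eps^2$. For discounted regulators with Gaussian actuator noise, a discount factor near one and a small, possibly discontinuous nonlinearity, we prove the landscape assumptions and obtain the rate $\mathcal O(\eps^{-1}\log(1/\eps))$.
\end{abstract}

\title[Sample Complexity Beyond the Linear Quadratic Regulator]{Sample Complexity Beyond the Linear Quadratic Regulator: The Role of Actuator Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The linear quadratic regulator (LQR) is studied in reinforcement learning largely in the hope that its lessons carry over to systems that are too complicated to model. One such lesson concerns the number of rollouts needed to find an $\eps$-optimal policy. Fazel et al.~\cite{FGKM} showed that the LQR cost satisfies a Polyak--{\L}ojasiewicz (PL) inequality, so that gradient methods converge globally. Malik et al.~\cite{Malik} obtained the rate $\widetilde{\mathcal O}(1/\eps^2)$ with one-point gradient estimates and $\widetilde{\mathcal O}(1/\eps)$ with two-point estimates; see~\cite{LX} for recent high-probability results. Two-point estimates replay the same randomness under two policies, which is rarely possible on a physical system.

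Neshaei Moghaddam, Olshevsky and Gharesifard~\cite{NOG} reached $\widetilde{\mathcal O}(1/\eps)$ without replay, by perturbing a single action at a random time. The action-value function of LQR is quadratic in the action, so their estimate is unbiased however large the perturbation is. In \cite[Remark~3.2]{NOG} they suggest extending the method to nonlinear systems for which this property holds, perhaps approximately. This raises the question studied here: \emph{is the fast rate a consequence of linearity, and what is the true rate for nonlinear systems?}

For general systems, the known methods for deterministic policies use two-point evaluations of the action-value function~\cite{KKPR}, or shrink the exploration level with $\eps$ at a polynomial cost~\cite{MMMP}. Convergence results for nearly linear regulators~\cite{QYLW,HRX} require a smooth nonlinearity and start from a model-based initial policy. In zero-order optimization, the order $1/\eps^2$ is unavoidable for smooth strongly convex functions~\cite{PT,Shamir}. Signed kernels improve this to $\eps^{-\beta/(\beta-1)}$ when the objective has $\beta$ derivatives in the parameter~\cite{PT,BP}, also under the PL inequality~\cite{ACPT}, with constants that grow with the number of parameters.

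We show that the rate is governed by the noise that enters the plant together with the input. The learner does not observe this noise and has no model from which to reconstruct it, so it cannot be used in the REINFORCE estimate~\cite{Williams}. Our contributions are the following.
\begin{itemize}
\item For Gaussian noise and bounded costs, we construct a one-rollout gradient estimate whose bias decays exponentially in a tuning parameter $q$, while its second moment grows only linearly for large $q$. No continuity of the dynamics is needed. Under smoothness and the PL inequality, this gives the rate $\eps^{-1}\log(1/\eps)$, with no dependence on the dimension of the state or of the parameter (Theorem~\ref{thm:upper}).
\item We prove a lower bound for all learners, including those that observe entire state trajectories. For well-conditioned problems with a small PL constant and small $\eps$, it matches the upper bound up to a universal constant, jointly in the accuracy, the input dimension and the horizon (Theorem~\ref{thm:minimax}). In particular, the logarithm is necessary, and no unbiased estimate with bounded variance covers all nonlinear plants.
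\item For the discounted regulator with Gaussian actuator noise and a small measurable nonlinearity, we prove the PL inequality when the discount factor is near one. We obtain the rate $\eps^{-1}\log(1/\eps)$ from a stable initial gain, using the oracle of~\cite{NOG} (Theorem~\ref{thm:lqr}).
\item For every noise density whose derivative is integrable and of bounded variation, we characterize the dependence of the minimax rate on $\eps$ (Theorem~\ref{thm:general}). The rate is $\mathcal O(1/\eps)$ exactly when the characteristic function has compact support, and it is $\Theta(1/\eps^2)$ for triangular noise.
\end{itemize}

Several ingredients are borrowed. The single perturbed action comes from~\cite{NOG}, and signed random amplitudes go back to~\cite{PT}. Adding noise and extrapolating in its level is the idea behind simulation-extrapolation in statistics~\cite{CS} and zero-noise extrapolation in quantum computing, where Chebyshev-type nodes have also been used~\cite{KTC}. The paper~\cite{RPSW} observed that unobserved query noise can improve rates in active learning. To our knowledge, the sharp bounds above and the construction behind the lower bound are new.

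\section{Problem statement}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. The letter $c$ denotes a positive constant that may change between occurrences. Fix an input dimension $m$ and a horizon $H$, and set
\[
k:=mH,\qquad \Lambda(k,q):=\min\{k^2q,\ (kq)^{3/2}\}.
\]
Sequences of $H$ inputs are identified with vectors in $\R^k$.

A \emph{plant} consists of a random element $\zeta$ and measurable maps $F_0,\dots,F_H,\Upsilon$. A \emph{rollout} evolves according to
\begin{equation}\label{eq:plant}
x_t=F_t(\zeta,a_0,\dots,a_{t-1}),\qquad a_t=u_t+w_t,\qquad Y=\Upsilon(\zeta,a_0,\dots,a_{H-1})\in[-1,1].
\end{equation}
At time $t$ the learner sees $x_t$ and chooses $u_t\in\R^m$. At the end it sees $x_H$ and the cost $Y$. The actuator noise $w\sim\N(0,I_k)$ is independent of $\zeta$. The pair $(\zeta,w)$ is drawn afresh in each rollout and is not revealed, and the plant is unknown. This model includes the following two settings.
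\begin{itemize}
\item \textbf{Noisy actuators:} $x_{t+1}=f_t(x_t,u_t+w_t,z_t)$, with arbitrary disturbances $z_t$ independent of $w$, and with full or partial observations.
\item \textbf{Noisy control-affine dynamics:} $x_{t+1}=f_t(x_t)+B_t(x_t)u_t+z_t$, with independent $z_t\sim\N(0,\Sigma_t)$, with $B_tB_t^\top\preceq\Sigma_t$, and with a cost that depends on the states. Here $z_t$ can be realized as $B_tw_t+(\Sigma_t-B_tB_t^\top)^{1/2}z_t'$ with $z'_t$ standard Gaussian.
\end{itemize}
The unit variance is a choice of units. Only a lower bound on the noise level needs to be known, since any excess can be absorbed into $\zeta$.

The learner is given a class of measurable deterministic policies $u_t=\pi_\theta(t,x_t)$, $\theta\in\R^d$, and an initial parameter $\theta_0$. We assume that $\pi_\theta$ is continuously differentiable in $\theta$, and that
\[
D_t:=\partial_\theta\pi_\theta(t,x_t)\in\R^{m\times d}\quad\text{always satisfies}\quad\|D_t\|\le1 .
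\]
Let $\C(\theta)$ be the expected cost of $\pi_\theta$ and let $\C^*:=\inf_\theta\C(\theta)$. The goal is to output an \emph{$\eps$-optimal} parameter, meaning one with $\C(\theta)-\C^*\le\eps$. During learning, any randomized and history-dependent inputs are allowed.

\subsection{Regularity properties}

Fix $\theta$. For $v\in\R^k$, consider the closed loop $a_t=\pi_\theta(t,x_t)+v_t$. Let $Y(v)$ be its cost, let $D(v)\in\R^{k\times d}$ be the stack of its Jacobians $D_t$, and put
\[
G(v):=\E_\zeta\big[Y(v)D(v)^\top\big]\in\R^{d\times k}.
\]
The columns $G_i(v)$ have norm at most one. Since $D_t$ depends only on $\zeta,v_0,\dots,v_{t-1}$, orthogonality of martingale increments gives
\begin{equation}\label{eq:mart}
\E\|D(v)^\top v\|^2=s\sum_t\E\|D_t\|_F^2\le ks\qquad\text{for }v\sim\N(0,sI_k).
\end{equation}

The next lemma is a form of the deterministic policy gradient theorem~\cite{Silver}. For use in Appendix~\ref{app:noise}, we allow non-Gaussian noise. Call a density $p$ on $\R$ \emph{admissible} if it is absolutely continuous and $p'$ is integrable and of bounded variation.

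\begin{lemma}\label{lem:grad}
Suppose that the coordinates of $w$ are independent with a common admissible density. Then $\C$ is differentiable, and
\[
\nabla\C(\theta)=\sum_{i=1}^k\frac{d}{db}\Big|_{b=0}\E\,G_i(w+be_i).
\]
For Gaussian noise this equals $\E[G(w)w]$.
\end{lemma}

\begin{proof}
Let $\mathsf h_t=(\zeta,a_0,\dots,a_{t-1})$. Let $Q_t(\mathsf h_t,u)$ be the expected cost given $\mathsf h_t$, when $u_t=u$ and $\pi_\theta$ is used afterwards. As a function of $u$, it is a bounded function smoothed by the noise density. Its gradient is therefore bounded and Lipschitz, uniformly in $\mathsf h_t$. Changing the policy one time step at a time gives
\[
\C(\theta')-\C(\theta)=\sum_t\E_{\theta'}\big[Q_t(\mathsf h_t,\pi_{\theta'}(t,x_t))-Q_t(\mathsf h_t,\pi_\theta(t,x_t))\big].
\]
The integrands are uniformly $\mathcal O(\|\theta'-\theta\|)$, and so is the total variation distance between the laws of $\mathsf h_t$ under $\theta'$ and $\theta$. Replacing $\E_{\theta'}$ by $\E_\theta$ thus changes the sum by $\mathcal O(\|\theta'-\theta\|^2)$. Dominated convergence now yields
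\[
\nabla\C(\theta)=\sum_t\E_\theta[D_t^\top\nabla_uQ_t(\mathsf h_t,\pi_\theta(t,x_t))].
\]
This is the first formula, because $D_t$ is determined by $\mathsf h_t$. The second follows by differentiating the Gaussian density.
\end{proof}

Let $\G:=\{\theta:\C(\theta)\le\C(\theta_0)\}$ and $0<\mu\le\min\{1,L\}$. We call $\C$ \emph{$(\mu,L)$-regular} if $\G$ is closed, $\C$ is differentiable near $\G$, the gradient $\nabla\C$ is $L$-Lipschitz on every segment contained in $\G$, and
\begin{equation}\label{eq:PL}
\|\nabla\C(\theta)\|^2\ge\mu\,(\C(\theta)-\C^*)\qquad\text{for all }\theta\in\G.
\end{equation}
These are the properties of the LQR landscape on which the analyses in~\cite{FGKM,Malik,NOG} rest.

Finally, let $N^*(k,\mu,\eps)$ be the least $N$ for which some learner, using at most $N$ rollouts, outputs an $\eps$-optimal parameter with probability at least $2/3$ on every $(\mu,3\mu)$-regular problem with the given $m$ and $H$. Our bounds depend on $m$ and $H$ only through $k$.

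\begin{theorem}[Informal statement of the main result]
If $\mu$ is at most a small multiple of $k^{-1/2}$ and $\eps$ is polynomially small in $\mu$, then $N^*(k,\mu,\eps)$ is of the exact order $\Lambda(k,\log(1/\eps))/(\mu\eps)$.
\end{theorem}

The precise version is Theorem~\ref{thm:minimax}. Its two main components are Proposition~\ref{prop:est}, which builds the gradient estimate, and Lemma~\ref{lem:field}, which builds a perturbation that no choice of input reveals efficiently.

\section{Policy gradient}

If $w$ were observed, $YD^\top w$ would be an unbiased gradient estimate with second moment at most $k$. Since it is hidden, the learner has to inject its own perturbation, which biases the result. We cancel the bias by randomizing the amplitude of the perturbation and the sign of the estimate.

Fix an integer $q\ge1$. For $j=1,\dots,2q$, let
\[
t_j:=\frac{(2j-1)\pi}{2q},\qquad \varrho_j:=\frac1{4q^2\sin^2(t_j/2)}.
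\]
The interpolation formula of M.~Riesz~\cite{Riesz} states that every trigonometric polynomial $T$ of degree at most $q$ satisfies
\begin{equation}\label{eq:riesz}
T'(0)=q\sum_{j=1}^{2q}(-1)^{j+1}\varrho_jT(t_j).
\end{equation}
Taking $T(t)=\sin qt$ shows that $\sum_j\varrho_j=1$. Let $\mathcal R_q$ be the law of the pair $(r,\xi)$ that equals $(\sin t_j,(-1)^{j+1})$ with probability $\varrho_j$. Note that
\begin{equation}\label{eq:r2}
\E r^2=q^{-2}\sum_j\cos^2(t_j/2)=1/q.
\end{equation}

\begin{lemma}\label{lem:riesz}
Let $\psi$ be a vector-valued function, holomorphic near the disc $|z|\le4\sigma$, with $\|\psi\|\le M$ on that disc. Then, for $(r,\xi)\sim\mathcal R_q$,
\[
\Big\|\frac q\sigma\E[\xi\,\psi(\sigma r)]-\psi'(0)\Big\|\le\frac{qM}{3\sigma}\,4^{-q}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $\psi$ of degree $q$. Applying~\eqref{eq:riesz} to $T(t)=P(\sigma\sin t)$ gives $q\,\E[\xi P(\sigma r)]=\sigma\psi'(0)$. By Cauchy's estimates, $\|\psi-P\|\le M\sum_{j>q}4^{-j}=M4^{-q}/3$ on $[-\sigma,\sigma]$.
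\end{proof}

\begin{lemma}\label{lem:kick}
Let $v\sim\N(0,1)$ be independent of $(r,\xi)\sim\mathcal R_q$. If $g$ is vector-valued and $\E\|g(v)\|^2\le M^2$, then
\[
\Big\|4\sqrt q\;\E\big[\xi\,g\big(v+\tfrac{\sqrt q}4r\big)\big]-\E[g(v)v]\Big\|\le2^{1-q}M.
\]
\end{lemma}

\begin{proof}
The function $\psi(z)=\E[g(v)e^{zv-z^2/2}]$ is entire, equals $\E g(v+z)$ for real $z$, and has $\psi'(0)=\E[g(v)v]$. Since $\E|e^{zv-z^2/2}|^2=e^{|z|^2}$, we have $\|\psi(z)\|\le Me^{|z|^2/2}$. Lemma~\ref{lem:riesz} with $\sigma=\sqrt q/4$ bounds the error by $\frac43\sqrt q\,(\sqrt e/4)^qM\le2^{1-q}M$.
\end{proof}

We choose a direction $\eta\in\R^k$ and a scale $\sigma>0$ in one of two ways.
\begin{itemize}
\item \textbf{Single perturbation}, if $q\ge k$: take $\eta=\sqrt k\,e_i$ with $i$ uniform, and $\sigma^2=q/(16k)$.
\item \textbf{Persistent perturbation}, if $q<k$: take $\eta\sim\N(0,I_k)$ and $\sigma^2=\frac1{32}\sqrt{q/k}$.
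\end{itemize}
Draw $(r,\xi)\sim\mathcal R_q$ independently, and perform one rollout with $u_t=\pi_\theta(t,x_t)+\sigma r\eta_t$. The estimate is
\begin{equation}\label{eq:est}
\est(\theta):=\frac q\sigma\,\xi\,Y\sum_{t=0}^{H-1}D_t^\top\eta_t.
\end{equation}
In the first case it uses a single state observation, as in~\cite{NOG}.

\begin{proposition}\label{prop:est}
For every plant~\eqref{eq:plant}, every $\theta$ and every $q\ge1$,
\[
\big\|\E\,\est(\theta)-\nabla\C(\theta)\big\|\le k\,2^{1-q}
\qquad\text{and}\qquad
\E\big\|\est(\theta)\big\|^2\le32\,\Lambda(k,q).
\]
\end{proposition}

\begin{proof}
In both cases $\E\|D^\top\eta\|^2\le k$. This is immediate for the single perturbation, and follows as in~\eqref{eq:mart} for the persistent one. The second moment is therefore at most $kq^2/\sigma^2$. This equals $16k^2q$ if $q\ge k$, and $32(kq)^{3/2}$ otherwise.

For the single perturbation,
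\[
\E\,\est(\theta)=\sum_{i=1}^k4\sqrt q\;\E\big[\xi\,G_i\big(w+\tfrac{\sqrt q}4re_i\big)\big].
\]
In the $i$th term, integrate out all coordinates of $w$ except the $i$th. The bias bound then follows from Lemma~\ref{lem:kick} with $M=1$, together with Lemma~\ref{lem:grad}.

For the persistent perturbation, $\E\,\est(\theta)=\frac q\sigma\E[\xi\psi(\sigma r)]$, where $\psi(z)=\E[G(w+z\eta)\eta]$. The conditional mean of $\eta$ given $w+z\eta=v$ is $zv/(1+z^2)$. Hence
\[
\psi(z)=\frac zs\int_{\R^k}G(v)v\,\varphi_s(v)\,dv,\qquad s=1+z^2,\quad\varphi_s(v)=(2\pi s)^{-k/2}e^{-\|v\|^2/(2s)}.
\]
This formula extends $\psi$ holomorphically to $|z|<1$, and shows that $\psi'(0)=\nabla\C(\theta)$. For complex $s$ we have $|\varphi_s|=(|s|/\re s)^{k/2}\varphi_{s'}$ with $s'=|s|^2/\re s$. Applying~\eqref{eq:mart} with variance $s'$ gives
\[
\|\psi(z)\|\le|z|\sqrt{\frac k{\re s}}\,\Big(\frac{|s|}{\re s}\Big)^{k/2}.
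\]
If $|z|\le4\sigma$, then $|s-1|\le b:=\frac12\sqrt{q/k}\le\frac12$. Thus $\re s\ge\frac12$ and $\re s/|s|\ge\sqrt{1-b^2}$. Since $(1-b^2)^{-k/4}\le e^{kb^2/3}=e^{q/12}$, we obtain $\|\psi(z)\|\le4\sigma\sqrt{2k}\,e^{q/12}$. By Lemma~\ref{lem:riesz}, the bias is at most
\[
\tfrac43\,q\sqrt{2k}\,(e^{1/12}/4)^q\le\sqrt k\,2^{1-q}.\qedhere
\]
\end{proof}

We use the estimate in Algorithm~\ref{alg}, a mini-batch descent scheme that halves the bound on the optimality gap at each stage.

\begin{algorithm}
\caption{Policy gradient with growing batches}\label{alg}
\begin{algorithmic}[1]
\State Given $\theta_0,\mu,L,\eps,\delta$, a gap bound $\Delta$, and a second-moment bound $V$
\State $\theta\gets\theta_0$ and $T\gets\lceil18L/\mu\rceil$
\For{$j=\lfloor\log_2(\Delta/\eps)\rfloor,\dots,1,0$}
\State $\epsilon_j\gets\frac13\sqrt{2^j\mu\eps}$, \ $n_j\gets\lceil144V/\epsilon_j^2\rceil$, \ $b_j\gets\lceil8\log(2^{j+1}T/\delta)\rceil$
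\For{$T$ iterations}
\State Form $b_j$ averages, each of $n_j$ fresh gradient estimates at $\theta$
\State Let $g$ be an average within $\epsilon_j/3$ of more than half of them ($g=0$ if none is)
\If{$\|g\|>2\epsilon_j$} $\theta\gets\theta-g/(2L)$
\EndIf
\EndFor
\EndFor
\State \Return $\theta$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:descent}
Let $\C$ be any $(\mu,L)$-regular function, let $\Delta\ge\max\{\eps,\C(\theta_0)-\C^*\}$, and let $V\ge\mu\Delta$. Suppose that, on $\G$, the gradient estimate has bias at most $\sqrt{\mu\eps}/6$ and second moment at most $V$. Then Algorithm~\ref{alg} returns an $\eps$-optimal parameter with probability at least $1-\delta$. It uses at most
\[
c\,\frac{LV}{\mu^2\eps}\log\frac{2L}{\mu\delta}
\]
estimates, where $c$ is universal.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:descent}. We can now state the upper bound.

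\begin{theorem}\label{thm:upper}
Consider a plant~\eqref{eq:plant} for which $\C$ is $(\mu,L)$-regular, and let $\eps,\delta\in(0,1)$. Set $q=\lceil\log_2(12k/\sqrt{\mu\eps})\rceil$, $\Delta=2$ and $V=32\Lambda(k,q)$. With probability at least $1-\delta$, Algorithm~\ref{alg} with the estimate~\eqref{eq:est} returns an $\eps$-optimal parameter. It uses at most
\[
c\,\frac{L\,\Lambda(k,q)}{\mu^2\eps}\log\frac{2L}{\mu\delta}
\]
rollouts, where $c$ is universal.
\end{theorem}

\begin{proof}
We have $k2^{1-q}\le\sqrt{\mu\eps}/6$. Apply Proposition~\ref{prop:est} and Lemma~\ref{lem:descent}.
\end{proof}

The estimate is also useful without the PL inequality, because it can stand in for an unbiased one in any algorithm.

\begin{corollary}\label{cor:transfer}
Let $N\ge1$, $\delta\in(0,1)$ and $q=\lceil\log_2(2k\sqrt{N/\delta})\rceil$. For every plant~\eqref{eq:plant} there is an unbiased gradient oracle, with second moment at most $66\Lambda(k,q)$, whose answers to $N$ adaptive queries all agree with~\eqref{eq:est} with probability at least $1-\delta$.
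\end{corollary}

\begin{proof}
At each query, independently with probability $\delta/N$, subtract $N/\delta$ times the bias from~\eqref{eq:est}. The result is unbiased, and the correction has second moment at most $(N/\delta)k^24^{1-q}\le1$.
\end{proof}

Thus any guarantee for a first-order method that needs only independent unbiased gradient estimates with bounded second moment holds in our model, with an extra failure probability $\delta$ and a second-moment bound logarithmic in $N/\delta$ for fixed $k$.

\section{A matching lower bound}

We need a perturbation of the cost that tilts the gradient at the origin in an arbitrary direction, and yet has a small effect on the expected cost of every input. In this section $w\sim\N(0,I_k)$.

\begin{lemma}\label{lem:field}
For all integers $k,q\ge1$, there is a measurable map $\Psi:\R^k\to\R^k$ with $\|\Psi\|\le16k^{3/2}10^{3q}$ such that $\Phi(u):=\E\Psi(u+w)$ satisfies
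\[
\Phi(0)=0,\qquad\partial\Phi(0)=I_k,\qquad\sup_{u\in\R^k}\|\Phi(u)\|^2\le\frac{16k^2}{\Lambda(k,q)}.
\]
\end{lemma}

\begin{proof}
We first choose the smoothed field, then invert the smoothing, and finally truncate.

\emph{Step 1.} Let $U_n$ be the Chebyshev polynomials of the second kind, so that $U_{n}(\cos t)=\sin((n+1)t)/\sin t$. Since $U_{2q-1}$ is odd, we can define $P(y)=\sum_{j=1}^qP_jy^j$ by
\[
P(x^2)=\frac{x\,U_{2q-1}(x)}{2q}.
\]
Then $P(1)=1$, and $|P(\cos^2t)|\le\cot t/(2q)$ for $t\in(0,\pi/2)$. The recurrence $U_{n+1}=2xU_n-U_{n-1}$ shows that the absolute values of the coefficients of $U_n$ sum to at most $3^n$. Hence $\sum_j|P_j|\le9^q/(6q)$. Set
\[
\lambda:=\frac{\min\{1,\sqrt{q/k}\}}{2q},\qquad\Phi^{(0)}(u):=u\,P\big(e^{-\lambda\|u\|^2/2}\big).
\]
Then $\partial\Phi^{(0)}(0)=I_k$. If $\cos^2t=e^{-y}$, then $\cot^2t=1/(e^y-1)\le1/y$. Therefore
\begin{equation}\label{eq:phi0}
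\|\Phi^{(0)}(u)\|^2\le\frac1{2\lambda q^2}=\frac{k^2}{\Lambda(k,q)}.
\end{equation}

\emph{Step 2.} Completing the square gives, for $b\ge0$ and polynomial $g$,
\begin{equation}\label{eq:square}
\E\big[g(u+w)e^{-\frac b2\|u+w\|^2}\big]=(1+b)^{-k/2}e^{-\frac{b\|u\|^2}{2(1+b)}}\;\E\,g\Big(\frac u{1+b}+\frac w{\sqrt{1+b}}\Big).
\end{equation}
For $l\in\{\lambda,2\lambda,\dots,q\lambda\}$, define
\[
\Xi_l(a):=(1-l)^{-k/2-1}\,a\,\exp\Big(-\frac{l\|a\|^2}{2(1-l)}\Big).
\]
By~\eqref{eq:square} with $b=l/(1-l)$, we have $\E\,\Xi_l(u+w)=ue^{-l\|u\|^2/2}$. With $b=2l/(1-l)$ we get
\begin{align*}
\E\|\Xi_l(u+w)\|^2&\le(1-l)^{-2}(1-l^2)^{-k/2}\,e^{-\frac{l\|u\|^2}{1+l}}\,(\|u\|^2+k)\\
&\overset{\mathrm{(i)}}\le4e^{q/6}\,(1/l+k)\overset{\mathrm{(ii)}}\le12kq\,e^{q/6},
\end{align*}
where (i) uses $l\le1/2$ and $kl^2\le q/4$, and (ii) uses $1/l\le2kq$. Put $\Psi^{(0)}:=\sum_jP_j\Xi_{j\lambda}$. Then $\E\Psi^{(0)}(u+w)=\Phi^{(0)}(u)$. By Minkowski's inequality and $81e^{1/6}<100$,
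\[
\sup_u\E\|\Psi^{(0)}(u+w)\|^2\le M^2,\qquad M:=\sqrt k\,10^q.
\]

\emph{Step 3.} Let $\Psi^{(1)}:=\Psi^{(0)}\mathbf 1\{\|\Psi^{(0)}\|\le8M^3\}$ and $\Phi^{(1)}(u):=\E\Psi^{(1)}(u+w)$. For every $u$,
\begin{equation}\label{eq:trunc}
\|\Phi^{(1)}(u)-\Phi^{(0)}(u)\|\le\frac{M^2}{8M^3}\le\frac1{\sqrt q}\le\frac k{\sqrt{\Lambda(k,q)}}.
\end{equation}
The vector $\Psi^{(1)}(a)$ is $a$ times a function of $\|a\|$. Hence $\Phi^{(1)}(0)=0$, and $\partial\Phi^{(1)}(0)=\E[\Psi^{(1)}(w)w^\top]=\chi I_k$ for a scalar $\chi$. H\"older's inequality with exponents $4/3$ and $4$ gives
\[
|1-\chi|\le(8M^3)^{-1/2}\,\E\big[\|\Psi^{(0)}(w)\|^{3/2}\,|e_1^\top w|\big]\le8^{-1/2}3^{1/4}<\tfrac12.
\]
By~\eqref{eq:phi0} and~\eqref{eq:trunc}, the map $\Psi:=\Psi^{(1)}/\chi$ has all the stated properties.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $q\ge1$ be an integer, and suppose that
\[
\mu\le\frac1{40\sqrt k},\qquad\eps\le10^{-6q-9}\frac\mu{k^3},\qquad N\le10^{-6}\,\frac{\Lambda(k,q)}{\mu\eps}.
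\]
For every learner that uses $N$ rollouts, there is a $(\mu,3\mu)$-regular problem on which it succeeds with probability less than $2/3$. The plant can be taken to be a fully observed control-affine system with Gaussian noise and a terminal cost.
\end{proposition}

\begin{proof}
We begin with plants that reveal only the cost, and add the states in Step~4.

\emph{Step 1: the instances.} Take $d=k$, the open-loop policies $u=\theta$, and $\theta_0=0$. The Poisson mixture representation of the noncentral chi-squared law gives $\PP\{\|\theta+w\|^2>k\}=\Pi(\|\theta\|^2/2)$, where
\[
\Pi(s)=\sum_{j\ge0}\frac{e^{-s}s^j}{j!}\PP\{\chi^2_{k+2j}>k\},\qquad
\Pi'(s)=\sum_{j\ge0}\frac{e^{-s}s^j}{j!}d_j,
\]
and $d_j=e^{-k/2}(k/2)^{k/2+j}/\Gamma(k/2+j+1)$. The $d_j$ are positive and decreasing, so
\begin{equation}\label{eq:Pi}
(1-s)d_0\le\Pi'(s)\le d_0,\qquad\Pi'(s)>0,\qquad-d_0\le\Pi''(s)\le0.
\end{equation}
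Stirling's formula gives $d_0\ge e^{-1/(6k)}/\sqrt{\pi k}\ge0.4/\sqrt k$. Set $\alpha:=2\mu/d_0\le1/8$ and $\tau:=\sqrt{200\mu\eps/k}$. For $\omega\in\{\pm1\}^k$, let
\[
h_\omega(a):=\tfrac12+\alpha\mathbf 1\{\|a\|^2>k\}+\tau\langle\omega,\Psi(a)\rangle,
\]
with $\Psi$ from Lemma~\ref{lem:field}. The assumption on $\eps$ implies that
\begin{equation}\label{eq:small}
\tau|\langle\omega,\Psi(a)\rangle|\le\tau\sqrt k\cdot16k^{3/2}10^{3q}\le\mu/100 .
\end{equation}
In particular, $h_\omega\in[\frac14,\frac34]$. Let $Y=\mathbf 1\{\zeta\le h_\omega(a)\}$ with $\zeta$ uniform on $[0,1]$. The expected cost is
\[
\C_\omega(\theta)=\tfrac12+\alpha\Pi(\|\theta\|^2/2)+\tau\langle\omega,\Phi(\theta)\rangle.
\]

\emph{Step 2: the landscape.} The last term of $\C_\omega$ vanishes at $0$ and has gradient $\tau\omega$ there. Its value and its Hessian are bounded in norm by $\mu/100$. This follows from~\eqref{eq:small} and the fact that $\E|v^2-1|<1$ for $v\sim\N(0,1)$. By~\eqref{eq:Pi}, the middle term is radially increasing, and its Hessian lies between $\frac54\mu I$ and $2\mu I$ on the ball $\|\theta\|\le\frac12$.

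Consequently, $\mu I\preceq\nabla^2\C_\omega\preceq3\mu I$ on that ball, while
\[
\C_\omega(\theta)-\C_\omega(0)\ge\tfrac5{32}\mu-\tfrac1{100}\mu>\eps\qquad\text{for }\|\theta\|\ge\tfrac12.
\]
So $\C_\omega$ is $(\mu,3\mu)$-regular, and all $\eps$-optimal points lie inside the ball.

Let $\bar\theta:=-\tau\omega/(2\mu)$, so that $\|\bar\theta\|=\sqrt{50\eps/\mu}\le1/200$. By~\eqref{eq:Pi},
\[
\|\nabla\C_\omega(\bar\theta)\|\le\mu\|\bar\theta\|^3+\tfrac\mu{100}\|\bar\theta\|\le\tfrac\mu{50}\|\bar\theta\|.
\]
Strong convexity places the minimizer within $\|\bar\theta\|/50$ of $\bar\theta$. It also places every $\eps$-optimal $\theta$ within $\sqrt{2\eps/\mu}=\|\bar\theta\|/5$ of the minimizer. Thus $\|\theta-\bar\theta\|\le\|\bar\theta\|/4$, and $-\operatorname{sign}(\theta)$ differs from $\omega$ in at most $k/16$ coordinates.

\emph{Step 3: the information bound.} Let $\PP_\omega$ be the law of the entire interaction, and let $\omega^i$ be $\omega$ with its $i$th sign flipped. A rollout with input $u$ returns a Bernoulli variable with mean $\C_\omega(u)\in[\frac14,\frac34]$. Flipping the $i$th sign changes this mean by $2\tau|\Phi_i(u)|$, so the corresponding Kullback--Leibler divergence is at most $\frac{64}3\tau^2\Phi_i(u)^2$. By the chain rule and Lemma~\ref{lem:field},
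\[
\frac1{2k}\sum_{i=1}^k\KL(\PP_\omega\|\PP_{\omega^i})\le\frac N{2k}\cdot\frac{64}3\tau^2\cdot\frac{16k^2}{\Lambda(k,q)}=\frac{102400}3\cdot\frac{N\mu\eps}{\Lambda(k,q)}\le\frac1{25}.
\]
The inequalities of Pinsker and Jensen give $\frac1k\sum_i\TV(\PP_\omega,\PP_{\omega^i})\le\frac15$.

Now draw $\omega$ uniformly. As in Assouad's lemma~\cite{Tsybakov}, the probability of misidentifying $\omega_i$ is at least $\frac12(1-\E_\omega\TV(\PP_\omega,\PP_{\omega^i}))$. The expected number of wrong signs is therefore at least $2k/5$. If $\bar p$ is the average success probability, Step~2 gives $2k/5\le\bar pk/16+(1-\bar p)k$. Hence $\bar p\le0.64$.

\emph{Step 4: full observation.} Fix an integer $S$ and vectors $b_1,\dots,b_S\in\R^{k+1}$. The state consists of a label $J$, drawn uniformly from $\{1,\dots,S\}$ and then held fixed, and a register $y\in\R^{k+1}$ that starts at zero. At time $t$, the $t$th block of $y$ is incremented by $u_t+w_t$ plus the $t$th block of $b_J$. At time $0$, the last coordinate of $y$ is also incremented by an independent $z\sim\N(0,1)$ plus the last coordinate of $b_J$. This is a control-affine system with Gaussian noise.

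At time $H$ we have $y-b_J=(a,z)$. Let $\Phi_{\N}$ be the normal distribution function. Then $Y=\mathbf 1\{\Phi_{\N}(z)\le h_\omega(a)\}$ is a function of the terminal state. The expected cost is $\C_\omega$ for every choice of the $b_j$.

Draw the $b_j$ independently from $\N(0,S^2I_{k+1})$. In each rollout, the states are determined by the inputs, the label and the masked vector $b_J+(w,z)$. The $N$ labels are distinct with probability at least $1-N^2/S$. Also, $\TV(\N(v,S^2I),\N(0,S^2I))\le\|v\|/S$. So, up to an error of $(N^2+N\sqrt{k+1})/S$ in total variation, the masked vectors may be replaced by $\N(0,S^2I)$ vectors independent of everything else.

After this replacement, the learner can simulate the states itself, and Step~3 applies. For large $S$ the average success probability is below $2/3$. The same then holds for some fixed $\omega$ and $b_1,\dots,b_S$.
\end{proof}

Combining the two bounds gives our main result.

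\begin{theorem}\label{thm:minimax}
There are universal constants $c_1,c_2>0$ such that, for all $m$ and $H$, all $0<\mu\le1/(40\sqrt k)$ and all $0<\eps\le\mu^{14}$,
\[
c_1\frac{\Lambda(k,\log(1/\eps))}{\mu\eps}\le N^*(k,\mu,\eps)\le c_2\frac{\Lambda(k,\log(1/\eps))}{\mu\eps}.
\]
The lower bound holds already for fully observed control-affine plants.
\end{theorem}

\begin{proof}
The assumptions give $k\le\mu^{-2}/1600$. Hence the value of $q$ in Theorem~\ref{thm:upper} is $\mathcal O(\log(1/\eps))$, which proves the upper bound. They also give $10^{-9}\mu k^{-3}\ge\mu^7\ge\sqrt\eps$. So Proposition~\ref{prop:lower} applies with $q=\lfloor\frac1{12}\log_{10}(1/\eps)\rfloor\ge1$.
\end{proof}

If $w$ were observed, Lemma~\ref{lem:descent} and~\eqref{eq:mart} would give $\mathcal O(k/(\mu\eps))$ rollouts. Hiding the noise therefore costs a factor of order at least $\sqrt k\log(1/\eps)$. The theorem also shows that the exact unbiasedness in~\cite[Proposition~3.1]{NOG} cannot be extended to all nonlinear plants, by any estimate.

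\begin{corollary}
Fix $m$ and $H$. No procedure that uses a bounded number of rollouts gives an unbiased estimate of $\nabla\C(\theta)$ with a second moment bounded uniformly over all plants~\eqref{eq:plant}, policy classes and $\theta$.
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{lem:descent} would give $N^*(k,\mu,\eps)=\mathcal O(1/\eps)$ as $\eps\to0$.
\end{proof}

\section{The nearly linear regulator}

We return to the discounted problem with unbounded quadratic costs, where regularity can be proved. Consider
\begin{equation}\label{eq:nlqr}
x_0=0,\qquad x_{t+1}=Ax_t+Ba_t+f(x_t,a_t)+z_t,\qquad a_t=u_t+w_t.
\end{equation}
The $w_t\sim\N(0,I_m)$ and the $z_t$ are all independent. The $z_t$ have a common centered law, with covariance $\Sigma\succ0$ and finite eighth moments. The unknown map $f$ is measurable and satisfies
\begin{equation}\label{eq:sector}
\|f(x,a)\|\le\ell\,(1+\|x\|+\|a\|).
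\end{equation}
This allows dry friction, dead zones and quantized actuators. If $f$ depends only on $x$ and the process noise is nondegenerate Gaussian, then no separate actuator noise is needed: after rescaling the input, $Bw_t$ can be split off from the process noise.

For $Q,R\succ0$ and $\gamma\in(0,1)$, let $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. Let $\C_f(K)=\E\sum_t\gamma^tc_t$ be the cost of $u_t=-Kx_t$. Gains are measured in the Frobenius norm. As in~\cite{NOG}, one oracle call perturbs the action at a single time $\hat t$, and returns $x_{\hat t}$ and the realized cost-to-go $\widehat Q=\sum_{t\ge\hat t}\gamma^{t-\hat t}c_t$.

We use the following known facts about the linear cost $\C_0$, obtained by applying~\cite{FGKM,BMFM} to $(\sqrt\gamma A,\sqrt\gamma B)$. It is smooth on the open set where it is finite, and its sublevel sets are compact. It has a unique stationary point $K^*$, which is its minimizer and has a positive definite Hessian. We assume that $\C_0(K_0)<\infty$ and that
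\begin{equation}\label{eq:stable}
\text{$A-BK$ has spectral radius less than one whenever }\C_0(K)\le2\,\C_0(K_0).
\end{equation}
By the argument of~\cite[Lemma~3.2]{NOG}, this holds for any stable $K_0$ once $\gamma$ is close enough to one. Indeed, $\frac{1-\gamma}\gamma\C_0(K)\ge\lambda_{\min}(Q)\lambda_{\min}(\Sigma)/(1-\gamma)$ for every unstable $K$, whereas $\frac{1-\gamma}\gamma\C_0(K_0)$ stays bounded as $\gamma\to1$.

Because the cost grows with the perturbation, we reweight the amplitudes. Draw $(r,\xi)$ from the law with density $(1+qr^2)/2$ relative to $\mathcal R_q$; this is a probability law by~\eqref{eq:r2}. Independently, draw $i$ uniformly from $\{1,\dots,m\}$, and draw $\hat t$ with $\PP\{\hat t=t\}=(1-\gamma)\gamma^t$. Apply $u_{\hat t}=-Kx_{\hat t}+\frac{\sqrt q}4re_i$, and set
\begin{equation}\label{eq:estlqr}
\est(K):=-\frac{8m\sqrt q\;\xi}{(1-\gamma)(1+qr^2)}\,\widehat Q\,e_ix_{\hat t}^\top.
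\end{equation}

\begin{theorem}\label{thm:lqr}
Assume~\eqref{eq:stable}. There is $\ell_0>0$ such that the following holds for all $\eps,\delta\in(0,\frac12)$ and every $f$ satisfying~\eqref{eq:sector} with $\ell\le\ell_0$. Algorithm~\ref{alg}, started at $K_0$ and run with the estimate~\eqref{eq:estlqr} for a suitable $q=\mathcal O(\log(1/\eps))$, returns a gain $K$ with
\[
\C_f(K)-\inf_{K'}\C_f(K')\le\eps
\]
with probability at least $1-\delta$. It uses $\mathcal O(\eps^{-1}\log(1/\eps)\log(1/\delta))$ oracle calls. The number $\ell_0$, the tuning constants and the implied constants depend only on $A,B,Q,R,\gamma,K_0$ and the law of $z_0$.
\end{theorem}

\begin{proof}
Choose a bounded open set $\U\supset\{\C_0\le2\C_0(K_0)\}$ whose closure consists of stable gains. By compactness, $\|(A-BK)^t\|$ decays geometrically, uniformly on a neighborhood of $\overline\U$. Steps 1 and 2 take place on that neighborhood.

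\emph{Step 1: moments.} Let $\bar x_t$ be the trajectory for $f=0$ driven by the same noise. Then $x_t-\bar x_t=\sum_{j<t}(A-BK)^{t-1-j}f(x_j,a_j)$. Hence
\[
\|x_t-\bar x_t\|_{L^8}\le c\ell\big(1+\max_{j<t}\|x_j\|_{L^8}\big).
\]
For small $\ell$, induction gives
\begin{equation}\label{eq:moments}
\sup_t\|x_t\|_{L^8}\le c,\qquad\sup_t\|x_t-\bar x_t\|_{L^8}\le c\ell.
\end{equation}
If one action is perturbed by a vector of norm $b$, the same argument gives $\sup_t\|x_t\|_{L^8}\le c(1+b)$.

\emph{Step 2: derivatives.} Put $\tilde c_t=x_t^\top Qx_t+a_t^\top Ra_t-\tr R$. The difference $\tilde c_t-c_t$ has mean zero given $u_t$ and the past. As functions of $(z_j,a_j)_{j\le t}$, the states and $\tilde c_t$ do not involve $K$. Given the $z_j$, the density of $(a_0,\dots,a_t)$ is a constant times $\prod_{j\le t}\exp(-\|a_j+Kx_j\|^2/2)$.

For $n\le3$, a partial derivative of order $n$ of this density with respect to $K$ equals the density times a polynomial in $(x_j,w_j)_{j\le t}$. The polynomial has degree at most $2n$, does not depend on $f$, and has coefficients whose absolute values sum to $\mathcal O((t+1)^n)$. By~\eqref{eq:moments}, its product with $\tilde c_t$ has $L^1$ norm $\mathcal O((t+1)^n)$, uniformly in $K$.

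Fubini's theorem therefore justifies differentiating $\E\tilde c_t$ twice under the integral, and shows that the second derivative is locally Lipschitz. Now sum against $\gamma^t$, and compare with $f=0$ using~\eqref{eq:moments} and H\"older's inequality. We find that $\C_f$ is twice continuously differentiable, with
\begin{equation}\label{eq:C2}
\|\C_f-\C_0\|_{C^2(\overline\U)}\le c\ell,\qquad
\nabla\C_f(K)=-\sum_{j\ge0}\gamma^j\,\E[\widetilde Q_jw_jx_j^\top],
\end{equation}
where $\widetilde Q_j:=\sum_{t\ge j}\gamma^{t-j}\tilde c_t$.

\emph{Step 3: the sublevel set.} The input cost at time $1$ gives
\[
\C_f(K)\ge\gamma\lambda_{\min}(R)\lambda_{\min}(\Sigma)\|K\|_F^2
\]
for all $f$ and $K$. So $\C_f>2\C_0(K_0)$ outside a fixed closed ball $\mathcal B$. On the compact set $\mathcal B\setminus\U$, the partial sums of $\C_0$ are continuous and increase to a limit larger than $2\C_0(K_0)$. Hence one of them exceeds $2\C_0(K_0)$ on the whole set. The coupling of Step~1, over this fixed horizon, shows that the same partial sum of $\C_f$ differs from it by $\mathcal O(\ell)$, uniformly on $\mathcal B$. Since $\C_f(K_0)=\C_0(K_0)+\mathcal O(\ell)$, the set $\G=\{\C_f\le\C_f(K_0)\}$ is a compact subset of $\U$ for small $\ell$.

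\emph{Step 4: the PL inequality.} Take an open ball $\mathcal B_*\subset\U$ around $K^*$ on which $\C_0$ is strongly convex. On $\overline\U\setminus\mathcal B_*$, both $\|\nabla\C_0\|_F$ and $\C_0-\C_0(K^*)$ are bounded away from zero. For small $\ell$, \eqref{eq:C2} then has three consequences: the minimizer of $\C_f$ lies in $\mathcal B_*$, the function $\C_f$ is strongly convex there, and $\|\nabla\C_f\|_F$ is bounded away from zero on $\G\setminus\mathcal B_*$. The optimality gap is bounded on $\G$, so~\eqref{eq:PL} follows. Thus $\C_f$ is $(\mu,L)$-regular, with constants independent of $f$.

\emph{Step 5: the estimate.} Given $(\hat t,i,r)$, Step~1 yields $\|\widehat Q\|_{L^4}\le c(1+qr^2)$ and $\|x_{\hat t}\|_{L^4}\le c$. So~\eqref{eq:estlqr} has second moment at most $cq$.

Replacing $\widehat Q$ by $\widetilde Q_{\hat t}$ does not change its mean. Moreover, $\widetilde Q_{\hat t}$ depends on the perturbation only through a shift of $e_i^\top w_{\hat t}$. In the unperturbed system, let $g_{j,i}(v):=-\E[\widetilde Q_je_ix_j^\top\mid e_i^\top w_j=v]$. For independent $v\sim\N(0,1)$ and $(r,\xi)\sim\mathcal R_q$,
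\[
\E\,\est(K)=\sum_{j,i}\gamma^j\,4\sqrt q\;\E\big[\xi\,g_{j,i}\big(v+\tfrac{\sqrt q}4r\big)\big],\qquad
\nabla\C_f(K)=\sum_{j,i}\gamma^j\,\E[g_{j,i}(v)v].
\]
Since $\E\|g_{j,i}(v)\|_F^2\le c$, Lemma~\ref{lem:kick} bounds the bias by $c2^{-q}$. Choose $q=\mathcal O(\log(1/\eps))$ so that this is at most $\sqrt{\mu\eps}/6$, and apply Lemma~\ref{lem:descent} with $V=cq$.
\end{proof}

\section{Summary and discussion}

With Gaussian actuator noise, the $\widetilde{\mathcal O}(1/\eps)$ rate without two-point estimates requires a regular landscape but no structure in the dynamics. In the range of Theorem~\ref{thm:minimax}, the two ways of exploring are each optimal in one regime. Perturbing a single action is optimal when $\log(1/\eps)$ is at least of order $mH$, and perturbing all actions is optimal otherwise. Appendix~\ref{app:noise} shows that the law of the noise matters. For bounded triangular noise, the minimax rate over nonlinear plants is $1/\eps^2$, whereas~\cite{NOG} attains the fast rate for LQR under bounded noise.

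Several questions remain open. Outside Theorem~\ref{thm:lqr}, the PL inequality is an assumption, and optimality is always relative to the given policy class. We have not determined the sharp dependence on $L/\mu$, or the rate for $\mu$ much larger than $k^{-1/2}$. Finally, the plants in the lower bound are designed to conceal their noise. It would be useful to know how accurate a model must be to recover the rate $k/(\mu\eps)$ that observed noise allows.

\appendix

\section{High-probability analysis of the descent scheme}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The selection rule is the median-of-means device of~\cite{NY}. Suppose that $\theta\in\G$ during stage $j$. By Chebyshev's inequality, each average is within $\epsilon_j/6$ of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half of the averages have this property, except with probability $e^{-b_j/8}\le2^{-j-1}\delta/T$. In that case the rule selects an average within $\epsilon_j/2$ of the mean. Adding the bias gives
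\begin{equation}\label{eq:acc}
\|g-\nabla\C(\theta)\|\le\epsilon_j.
\end{equation}
By a union bound, with probability at least $1-\delta$, inequality~\eqref{eq:acc} holds at every iteration that starts in $\G$. We work on this event.

If $\|g\|>2\epsilon_j$, then $\langle\nabla\C(\theta),g\rangle\ge\|g\|^2/2$. As long as the segment from $\theta$ to $\theta-tg$ lies in $\G$,
\[
\frac d{dt}\C(\theta-tg)\le\big(Lt-\tfrac12\big)\|g\|^2.
\]
This is negative for $t<1/(2L)$, and $\G$ is closed. So the entire step stays in $\G$. It lowers the cost by at least $\|g\|^2/(8L)\ge2^j\mu\eps/(18L)$.

If instead $\|g\|\le2\epsilon_j$, then $\|\nabla\C(\theta)\|\le3\epsilon_j$, and~\eqref{eq:PL} shows that the gap is already at most $2^j\eps$. The cost never increases, so a stage that begins with gap at most $2^{j+1}\eps$ ends with gap at most $2^j\eps$. By induction, the output is $\eps$-optimal.

Finally, $V\ge2^j\mu\eps$ implies $n_j\le2592V/(2^j\mu\eps)$. Summing $Tn_jb_j$ over $j\ge0$ gives the stated count.
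\end{proof}

\section{Extension to other noise distributions}\label{app:noise}

Let the coordinates of $w$ in~\eqref{eq:plant} be independent with a known admissible density $p$. Write $N_p^*(k,\mu,\eps)$ for the resulting minimax complexity. For a finite signed measure $\nu$ on $\R$, let $\|\nu\|$ be its total mass $|\nu|(\R)$, and define
\[
W_p(\beta):=\inf\big\{\|\nu\|:\ \|p'+\nu*p\|_{L^1}\le\beta\big\}.
\]
If $v\sim p$, $g$ is bounded and $\psi(u)=\E g(u+v)$, then
\begin{equation}\label{eq:dual}
\int\psi\,d\nu-\psi'(0)=\int g\cdot(p'+\nu*p).
\end{equation}
So $W_p(\beta)$ is the least mass of a rule that differentiates every such $\psi$ with $|g|\le1$ to accuracy $\beta$. Let $\kappa_p$ be the total variation of $p'$. The triangle inequality and a first-order finite difference give
\begin{equation}\label{eq:Wbasic}
\|p'\|_{L^1}-\beta\le W_p(\beta)\le\kappa_p/\beta.
\end{equation}
The lower bound below uses the duality between linear estimates and hardest pairs, familiar from the estimation of linear functionals~\cite{DL}.

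\begin{theorem}\label{thm:general}
For every admissible $p$ there is $\mu_p>0$ with the following property. For all $m$, $H$ and $\mu\le\mu_p$, there are $c_1,c_2>0$, depending on $p,k,\mu$, such that for all sufficiently small $\eps$,
\[
c_1\frac{W_p(c_2\sqrt\eps)^2}\eps\le N_p^*(k,\mu,\eps)\le c_2\frac{W_p(c_1\sqrt\eps)^2}\eps.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\beta=\sqrt{\mu\eps}/(6k)$, and take a feasible $\nu$ with $\|\nu\|\le2W_p(\beta)$. Draw $b$ from $|\nu|/\|\nu\|$ and $i$ uniformly. Perturb the inputs by $be_i$, and return
\[
k\|\nu\|\,\frac{d\nu}{d|\nu|}(b)\;YD^\top e_i .
\]
By Lemma~\ref{lem:grad} and~\eqref{eq:dual}, the bias is at most $k\beta$. The second moment is at most $k^2\|\nu\|^2$. Apply Lemma~\ref{lem:descent} with $\Delta=2$ and $V=\max\{2,k^2\|\nu\|^2\}$. By~\eqref{eq:Wbasic}, $V\le cW_p(\beta)^2$ for small $\eps$.

\emph{Lower bound.} Take $d=1$ and $\theta_0=0$. The policy places $\theta$ in the first input coordinate. The plant uses only that coordinate and reveals only a Bernoulli cost.

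Let $\hat p$ be the characteristic function of $p$, and choose $\lambda>0$ such that $\hat p\ne0$ on $[-2\lambda,2\lambda]$. The function $\psi_0(u)=-3\sin^2(\lambda u)/(\lambda^4u^2)$ has a continuous Fourier transform supported in that interval. Dividing by $\hat p$ produces a bounded real function $g_0$ with $\E g_0(u+v)=\psi_0(u)$. Moreover, $\psi_0$ vanishes at infinity, has its unique minimum at $0$, and satisfies $\psi_0''(0)=2$. Choose $s>0$ and $\kappa\in(0,\frac12]$ such that
\[
\psi_0''\in[\tfrac32,\tfrac52]\ \text{ on }[-s,s],\qquad\psi_0(u)\ge\psi_0(0)+4\kappa\ \text{ for }|u|\ge s.
\]

Set $\kappa'=\kappa/\max\{1,\kappa_p\}$, $\beta=\sqrt{12\eps/\mu}/\kappa'$ and $W=W_p(\beta)/2$. For small $\eps$ we have $W>0$, and the convex set $\{-p'-\nu*p:\|\nu\|\le W\}$ is at distance at least $\beta$ from zero in $L^1$. By the Hahn--Banach theorem and~\eqref{eq:dual}, there is $g$ with $|g|\le1$ such that $\psi(u)=\E g(u+v)$ satisfies $\psi'(0)-W\|\psi\|_\infty\ge\beta$. After scaling $g$ down, we may assume that
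\[
\psi'(0)=\beta,\qquad\|\psi\|_\infty\le\beta/W.
\]
Also, $\psi'$ is $\kappa_p$-Lipschitz.

Consider the two plants with Bernoulli parameters $\frac12+\mu(g_0\pm\kappa'g)$, and choose $\mu_p\le1$ so that these lie in $[\frac14,\frac34]$. Their costs $\C_\pm=\frac12+\mu(\psi_0\pm\kappa'\psi)$ are $\mu$-strongly convex and $3\mu$-smooth on $[-s,s]$, and they exceed $\C_\pm(0)$ for $|u|\ge s$. Both are therefore $(\mu,3\mu)$-regular.

Since $\C_\pm'(0)=\pm\mu\kappa'\beta$, for small $\eps$ we have $\C_\pm(0)-\C_\pm^*\ge\mu\kappa'^2\beta^2/6=2\eps$. Hence $\eps$-optimal points are negative for $\C_+$ and positive for $\C_-$. A successful learner thus makes the two laws of the interaction differ by at least $1/3$ in total variation. Each rollout contributes at most $\frac{16}3(2\mu\kappa'\beta/W)^2=256\mu\eps/W^2$ to their divergence. Pinsker's inequality gives $N\ge W^2/(1152\mu\eps)$.
\end{proof}

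\begin{corollary}
In the setting of Theorem~\ref{thm:general}, the following hold as $\eps\to0$.
\begin{enumerate}
\item $N_p^*=\mathcal O(1/\eps^2)$ for every admissible $p$.
\item $N_p^*=\mathcal O(1/\eps)$ if and only if $\hat p$ has compact support.
\item If $p$ is the density of a sum of $j\ge2$ independent uniform variables on $[-\frac12,\frac12]$, then $N_p^*=\Theta(\eps^{-j/(j-1)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from~\eqref{eq:Wbasic}. Taking Fourier transforms in the definition of $W_p$ gives
\begin{equation}\label{eq:fourier}
W_p(\beta)\ge|y|-\beta/|\hat p(y)|\qquad\text{whenever }\hat p(y)\ne0.
\end{equation}
If $\hat p$ has unbounded support, it follows that $W_p(\beta)\to\infty$ as $\beta\to0$. If the support is compact, take $\nu$ with a real Schwartz density such that $\hat\nu(y)=iy$ on that support. Then $p'+\nu*p=0$, so $W_p$ is bounded. This proves the second claim.

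For the third, $|\hat p(y)|=(2/y)^j$ at the positive odd multiples of $\pi$. Using in~\eqref{eq:fourier} the largest such $y$ with $(y/2)^{j-1}\le1/\beta$ gives $W_p(\beta)\ge c\beta^{-1/(j-1)}$. Conversely, $p^{(j)}$ is a finite measure, so $\psi^{(j-1)}$ in~\eqref{eq:dual} is Lipschitz, uniformly over $|g|\le1$. The rule $\psi\mapsto\frac q\sigma\E[\xi\psi(\sigma r)]$ with $q=j-1$ is exact on polynomials of degree $j-1$. It thus has error $\mathcal O(\sigma^{j-1})$, and its mass is at most $q/\sigma$. Hence $W_p(\beta)=\mathcal O(\beta^{-1/(j-1)})$.
\end{proof}

\end{document}
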